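\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{protocol}{ht}{lop}[section]
\floatname{protocol}{Protocol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\hw}{\hat{w}}

\title{Distributed Weighted Matchings with Few Bits per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoepman~\cite{Hoe04} gives a deterministic asynchronous protocol that finds a
matching of at least half the maximum weight while sending at most one bit in
each direction of each edge. We show that with a constant number of bits per
edge the threshold is $2/3$. If edge weights are distinct (or ties are broken
consistently, as in that protocol), ratio $2/3-\eps$ can be achieved
deterministically with $O(\eps^{-3}\log\frac1\eps)$ bits per edge, whatever the
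size, degrees and weights of the graph. A deterministic asynchronous protocol
with a fixed ratio above $2/3$ needs $\Omega(\log n)$ bits per edge on average,
even on $n$-node cycles with unique identifiers of $O(\log n)$ bits. Private
coins raise the expected ratio to $1-\eps$, with $2^{O(1/\eps)}$ bits per edge.
Finally, when identifiers are unbounded, ratio $1/2$ is optimal for
deterministic asynchronous protocols that send one message of any length per
edge direction, while two messages suffice for $4/7$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a communication network on $n$ nodes, with a weight $w(e)>0$
on every edge. A \emph{matching} is a set $M$ of pairwise disjoint edges, and
$w(M)$ denotes their total weight. We write $M^*$ for a heaviest matching. A
protocol has \emph{ratio} $\rho$ if every run returns a matching $M$ with
$w(M)\ge\rho\,w(M^*)$.

Hoepman~\cite{Hoe04} turned the greedy algorithm of Preis~\cite{Pre99} into an
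asynchronous protocol with ratio $1/2$. It is remarkably cheap. A node sends at
most one message to each neighbour, and that message is a single bit. No
weight or identifier is ever transmitted. We ask how good a matching can be
found when the traffic on each edge must be bounded independently of the graph.

Hoepman asked about the running time needed to distribute the sequential
$(2/3-\eps)$-approximations of~\cite{DH03,PS04}, and running time is what most
later work measures. With messages of $O(\log n)$ bits, Ahmadi
\emph{et al.}~\cite{AKO18} reach $2/3-\eps$ deterministically by rounding a
fractional matching. Faour \emph{et al.}~\cite{FFK21} and Huang and
Su~\cite{HS23} reach $1-\eps$, the latter in $\mathrm{poly}(1/\eps,\log n)$
rounds. Deterministic round bounds are still improving~\cite{A26a,A26b}, and
Dufoulon \emph{et al.}~\cite{DPP24} study the number of messages. For graphs
that come with a $2$-colouring, there are protocols whose cost depends only on
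$\eps$ and the maximum degree, with ratio $1/2-\eps$ for weighted
graphs~\cite{FKPS08} and $1-\eps$ for unweighted ones~\cite{APR10}. To our
knowledge, $1/2$ has remained the best deterministic ratio for general weighted
graphs with a constant number of bits per edge.

Lower bounds of $\Omega(n\log n)$ bits on asynchronous rings are known for
global tasks, such as computing a non-constant function~\cite{MW93} or electing
a leader~\cite{DMR08}. They do not cover approximate matching, where distant
nodes need not agree on anything.

In this paper we prove the following for asynchronous networks with distinct
edge weights.
\begin{itemize}
\item Ratio $2/3-\eps$ is achieved deterministically with
$O(\eps^{-3}\log\frac1\eps)$ bits per edge, without identifiers or knowledge of
any global parameter (theorem~\ref{thm-upper}).
\item Every deterministic protocol with a fixed ratio above $2/3$ sends
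$\Omega(n\log n)$ bits on some $n$-node cycle with polynomially bounded
identifiers and weights, for all large $n$ divisible by $6$
(theorem~\ref{thm-bits}). With private coins, $2^{O(1/\eps)}$ bits per edge give
expected ratio $1-\eps$ (theorem~\ref{thm-random}).
\item If identifiers are arbitrary natural numbers, no deterministic protocol
with one message per edge direction beats $1/2$, however long its messages
(theorem~\ref{thm-one}). In this sense Hoepman's protocol is optimal. Two
messages, carrying weights and identifiers, give $4/7$
(theorem~\ref{thm-two}).
\end{itemize}
The constant $2/3$ is familiar as the integrality gap of fractional matchings,
which limits the method of~\cite{AKO18}. Here it limits all deterministic
protocols, and it does so on even cycles, which have no integrality gap.

Several of our tools are borrowed. The protocol starts with an ascending
auction~\cite{DGS86}. Auctions with few rounds appear in~\cite{ALT21,LKK23},
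sorted lists of offers in~\cite{ZH23}, and our way of stopping early resembles
that of~\cite{FKPS08}. The auction leaves a list of matchings, one of which is
heavy, but the nodes cannot afford to find out which. The main new step is a
rule that merges two matchings into one nearly as heavy as the better of them,
without breaking any symmetry. The lower bounds use coverings~\cite{Ang80},
Erd\H{o}s's count of complete partite subhypergraphs~\cite{Erd64}, and the
Ramsey argument for identifiers~\cite{FL87}.

\section{A distributed auction algorithm}

Links are reliable and first-in first-out, delays are arbitrary, and there are
no clocks. Every node eventually wakes up. It takes a step when it does, and
thereafter whenever it receives a message. Messages are non-empty bit strings.
Each node must eventually and irrevocably output its mate, or $\bot$ if it has
none. A node knows the weights of its own edges. As in~\cite{Hoe04} we take the
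weights to be distinct. This only serves to order the edges, so nodes that know
their neighbours' identifiers can use those to break ties.

\paragraph{Passes.}
Suppose that each edge carries some \emph{tasks}, each involving only variables
of its two ends. Suppose also that all tasks are totally ordered, and that each
node knows the order of its own. In a \emph{pass}, a node goes through its
tasks in order, and for each one it sends one message to the other end and
waits for one from it. The earliest unfinished task can always be finished, so
there is no deadlock. The result is that of performing the tasks sequentially.

For example, take one task per edge, in order of decreasing weight. The ends
tell each other whether they are unmatched, and they match if both are. This
\emph{greedy pass} is a form of Hoepman's protocol. It returns a maximal
matching.

\paragraph{The auction.}
An \emph{arc} $(u,v)$ is an edge with a direction, in which we view $u$ as a
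buyer and $v$ as an item. An \emph{assignment} is a set of arcs with distinct
buyers and distinct items. A node may occur in both roles. Fix an integer
$k\ge10$ and a set $\mathcal A$ of arcs. Each arc $(u,v)\in\mathcal A$ has
\emph{offers} $(u,v,j)$ for $j=1,\ldots,k$, with \emph{profit}
$(1-j/k)\,w(u,v)$. Item $v$ has a price $p_v$ and a holder $h_v$. The offer is
\emph{open} if
\[
  p_v\le\frac{j-1}{k}\,w(u,v).
\]

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$p_v:=0$ and $h_v:=\bot$ for all $v$\\
\textbf{for} $t:=1$ \textbf{to} $k^2$\\
\> the nodes that hold no item become active, the others inactive\\
\> \textbf{for} each offer $(u,v,j)$, by decreasing profit\\
\>\> \textbf{if} $u$ is active and the offer is open\\
\>\>\> sell $v$ to $u$: set $h_v:=u$, $p_v:=\frac jk w(u,v)$, and make $u$
inactive\\
\> $D_t:=\{(h_v,v): h_v\ne\bot\}$
\end{tabbing}
\caption{The auction on $\mathcal A$, in sequential form.}
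\label{prot-auction}
\end{protocol}

The inner loop of protocol~\ref{prot-auction} is a pass. Equal profits on
different edges are ordered by edge weight. The offers $(u,v,j)$ and $(v,u,j)$
involve different variables and form a single task. For each offer the buyer
says whether it is active and the item says whether the offer is open. After
the pass, every node tells each neighbour whether that neighbour is its holder.
A round thus costs $O(k)$ bits per edge.

\paragraph{Merging.}
Let $A$ and $B$ be disjoint matchings, so that $A\cup B$ consists of
alternating paths and even cycles. Fix an integer $L\ge4$. The \emph{level} of
an edge is $\lambda(e)=\lfloor\log_{1+1/L}w(e)\rfloor$, and its rounded weight
is $\hw(e)=(1+1/L)^{\lambda(e)}$. For $S\subseteq B$, let $N(S)$ be the set of
edges of $A$ adjacent to an edge of $S$. The \emph{gain} of $S$ is
\[
  g(S)=\hw(S)-\hw(N(S)).
\]
Call $S$ \emph{sound} if $g(S)\ge g(S')$ for all $S'\subseteq S$. A
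\emph{block} is a set of at most $L$ consecutive $B$-edges of a component.

The \emph{view} of an edge is the path obtained by walking $2L$ edges from it
in both directions, or until the component ends. On a short cycle the walk
wraps around, and repeated edges count as different edges of the view.

\begin{protocol}
\begin{enumerate}\itemsep0pt
\item Set aside the edges of $A\cap B$. They belong to the output.
\item Simultaneously delete from $A$ and $B$ every edge $e$ adjacent to an edge
$f\in A\cup B$ with $w(f)>L\,w(e)$.
\item Let $U$ consist of the edges of $B$ that lie in a sound block of their
own view.
\item Add $U\cup(A\setminus N(U))$ to the output.
\end{enumerate}
\caption{Merging matchings $A$ and $B$ with parameter $L$.}
\label{prot-merge}
\end{protocol}

Protocol~\ref{prot-merge} uses all sound blocks at once, even if they overlap.
This is why the nodes never have to choose between alternatives that look
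alike.

Protocol~\ref{prot-main} puts the pieces together. Its passes and merges are
executed one after another. Both ends of an edge know how many messages each
stage sends over it, so early messages for a later stage are simply buffered.

\begin{protocol}
\begin{enumerate}\itemsep0pt
\item Run the auction on all $2|E|$ arcs.
\item For each $t$, regard $D_t$ as a multiset of edges. Three times, run a
greedy pass on the edges occurring in it, and remove one copy of each matched
edge. This gives a list of $3k^2$ matchings.
\item Pad the list with empty matchings to the next power of two, $2^h$. For
$i=1,\ldots,h$, pair up the matchings in the list and replace each pair by its
merge with parameter $L=ki^2$. Output the one that remains.
\end{enumerate}
\caption{Distributed weighted matching with parameter $k$.}
\label{prot-main}
\end{protocol}

\subsection{Proof of correctness}

\begin{proposition}\label{prop-auction}
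Let $\alpha$ be the maximum weight of an assignment in $\mathcal A$. Every
$D_t$ is an assignment, and $w(D_t)\ge(1-3/k)\alpha$ for some $t$.
\end{proposition}
\begin{proof}
An item has at most one holder, and a node buys only while it holds nothing.
So $D_t$ is an assignment.

Let $y_u$ be the largest profit of an open offer of buyer $u$, or $0$ if there
is none. Prices only rise, so $y_u$ never increases. At all times, every arc
$(u,v)\in\mathcal A$, of weight $w$ say, satisfies
\begin{equation}\label{eq-cover}
  y_u+p_v\ge(1-2/k)\,w.
\end{equation}
This is clear if $p_v>(k-1)w/k$. Otherwise take the least $j$ for which
$(u,v,j)$ is open. Then $p_v>(j-2)w/k$ and $y_u\ge(1-j/k)w$.

When $u$ buys $v$, all its offers of larger profit have been found not to be
open earlier in the same round. From then on $y_u$ is at most the profit of
that sale. Say the sale is \emph{undone} when $v$ is sold again, and let $r_t$
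be the sum of $w(u,v)$ over the sales undone in round $t$.

Consider a node $u$ at the end of round $t$. If it holds an item $v$, then
$y_u+p_v\le w(u,v)$. If it is still active, none of its offers is open and
$y_u=0$. Otherwise a sale of some $v$ to $u$ was undone in round $t$, and
$y_u\le w(u,v)$. Items without a holder have price $0$. Summing
\eqref{eq-cover} over an optimal assignment therefore gives
\[
  (1-2/k)\alpha\le\sum_u y_u+\sum_v p_v\le w(D_t)+r_t.
\]
A sale of $v$ to $u$ raises $p_v$ by at least $w(u,v)/k$ and is undone at most
once. The final prices sum to at most $w(D_{k^2})\le\alpha$. Hence
$\sum_t r_t\le k\alpha$, and one of the $k^2$ rounds has $r_t\le\alpha/k$.
\end{proof}

\begin{proposition}\label{prop-split}
One of the matchings in step~2 of protocol~\ref{prot-main} has weight at least
$\frac23(1-3/k)\,w(M^*)$.
\end{proposition}
\begin{proof}
A node meets at most two members of the multiset $D_t$, so each member meets at
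most two others. By maximality, a member that survives a greedy pass meets a
member removed in that pass. So none survives three passes, and the three
matchings have total weight $w(D_t)$. Taking each edge of $M^*$ in both
directions shows that $\alpha\ge2w(M^*)$. Now apply
proposition~\ref{prop-auction}.
\end{proof}

\begin{proposition}\label{prop-mergecost}
Protocol~\ref{prot-merge} can be executed with $O(L)$ messages of $O(\log L)$
bits per edge.
\end{proposition}
\begin{proof}
Steps~2 and~4 need one bit in each direction. After step~2 the levels of
adjacent edges differ by $O(L\log L)$, so such a difference fits in $O(\log L)$
bits.

Step~3 uses $2L$ exchanges over each remaining edge. In the first, a node with
remaining edges $e$ and $f$ sends $\lambda(f)-\lambda(e)$ over $e$. In each
later one it sends over $e$ what it received over $f$ in the previous exchange.
It treats $f$ likewise. A node with only one edge sends an end marker every
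time. From the traffic on $e$, both its ends learn the rounded weights in the
view of $e$, up to a common factor. Soundness is unaffected by scaling or by
reversing the path. So both ends correctly decide whether $e\in U$.
\end{proof}

\begin{proposition}\label{prop-merge}
Protocol~\ref{prot-merge} outputs a matching of weight at least
$(1-4/L)\max\{w(A),w(B)\}$.
\end{proposition}
\begin{proof}
The output is clearly a matching. Common edges are kept, so we may assume
$A\cap B=\emptyset$. Charge each edge deleted in step~2 to an edge that caused
its deletion. An edge is charged at most twice, so $A$ loses at most $2w(B)/L$
and $B$ at most $2w(A)/L$. This costs a factor $1-2/L$ in the maximum. Also
$(1-1/L)w\le\hw\le w$. It therefore suffices to prove, for the matchings that
remain after step~2, that
\begin{equation}\label{eq-merge}
  \hw(A)+g(U)\ge(1-1/L)\max\{\hw(A),\hw(B)\},
\end{equation}
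since the left side is the rounded weight of the output.

Replace each path by $L+1$ copies of itself, and each cycle by a cycle that
goes around it $L+1$ times. Views do not change, so both sides
of~\eqref{eq-merge} are multiplied by $L+1$. We may thus assume that the number
of $B$-edges on every cycle is a multiple of $L+1$. No block then wraps around
a cycle, and $U$ is the union of all sound blocks of $A\cup B$.

We have $N(X\cup S)=N(X)\cup N(S)$ and $N(X\cap S)\subseteq N(X)\cap N(S)$.
Hence, for every $X\subseteq B$ and every sound $S$,
\[
  g(X\cup S)\ge g(X)+g(S)-g(X\cap S)\ge g(X).
\]
Adding the sound blocks one at a time shows that $g(U)\ge g(X)$ for every
$X\subseteq U$.

In each component, number the $B$-edges consecutively and discard the residue
class modulo $L+1$ of least rounded weight. The set $B'$ that is left has
$\hw(B')\ge(1-1/L)\hw(B)$. Let $X$ maximise $g$ among the subsets of $B'$. The
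maximal sets of consecutive $B$-edges in $X$ are blocks, and their sets
$N(\cdot)$ are disjoint. So $g$ is additive over them, and each is sound by the
choice of $X$. Thus $X\subseteq U$, and
\[
  g(U)\ge g(X)\ge\max\{g(\emptyset),g(B')\}\ge\max\{0,\hw(B')-\hw(A)\}.
\]
This proves~\eqref{eq-merge}.
\end{proof}

\begin{theorem}\label{thm-upper}
Let $0<\eps\le1/2$ and $k=\lceil10/\eps\rceil$. On every graph with distinct
weights, protocol~\ref{prot-main} achieves ratio $2/3-\eps$ with
$O(\eps^{-3}\log\frac1\eps)$ bits per edge, in time $O(\eps^{-3}|E|)$. If the
nodes are given a proper $2$-colouring, a variant achieves ratio $1-\eps$ at the
same cost. In both cases the output does not depend on the message delays.
\end{theorem}
\begin{proof}
By proposition~\ref{prop-merge}, step~3 retains a fraction
$1-\sum_i4/(ki^2)\ge1-7/k$ of the largest weight in the list. With
proposition~\ref{prop-split}, the ratio is at least
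$\frac23(1-10/k)\ge2/3-\eps$.

Steps~1 and~2 send $O(k^3)$ bits per edge. Since $2^h=O(k^2)$,
proposition~\ref{prop-mergecost} bounds the number of bits per edge in step~3
by
\[
  \sum_{i=1}^h 2^{h-i}\,O\bigl(ki^2\log(ki^2)\bigr)=O(k^3\log k).
\]
The same sum without the logarithm shows that there are $O(k^3)$ messages per
edge, and the total number of messages bounds the time. The result of each pass
and each merge is a function of its input alone.

Given a $2$-colouring, let $\mathcal A$ consist of the arcs from the first
colour to the second. Assignments are then matchings, and $\alpha=w(M^*)$. Skip
step~2 and merge the $D_t$ themselves. The ratio is at least $1-10/k$.
\end{proof}

\subsection{A randomised variant}

Coins can supply the $2$-colouring. The reduction below is the random
bipartition method of~\cite{LPP15,FFK21}. Theorem~\ref{thm-upper} makes its
cost independent of the graph.

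\begin{theorem}\label{thm-random}
Let $0<\eps\le1/2$. With private coins, a matching of expected weight at least
$(1-\eps)w(M^*)$ can be computed on every graph with distinct weights, using
$2^{O(1/\eps)}$ bits per edge in every run.
\end{theorem}
\begin{proof}
Put $\ell=\lceil4/\eps\rceil$ and $q=4^{-\ell}$. Start with $M=\emptyset$ and
repeat the following $\lceil q^{-1}\ln\ell\rceil$ times. Each node picks one of
two colours uniformly at random. The monochromatic edges of $M$, and their
ends, are \emph{frozen}. Nodes announce their colour, and then whether they are
frozen. Let $G'$ consist of the bichromatic edges between unfrozen nodes.
Replace the unfrozen edges of $M$ by a matching of $G'$ computed by
theorem~\ref{thm-upper} with ratio $1-q/\ell$. The cost is as claimed. As
delays do not affect the result, $M$ is always independent of the colours of
later iterations.

Fix $M$. We cut the symmetric difference $M\triangle M^*$ into short pieces. On
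each path, remove every $\ell$-th edge of $M^*$, using the lightest offset. On
each cycle with $r\ge\ell$ edges of $M^*$, remove
$\lceil r/\ell\rceil\le2r/\ell$ of them, spaced at most $\ell$ apart, using the
lightest rotation. What is left of $M^*$ is a matching $M'$ with
$w(M')\ge(1-2/\ell)w(M^*)$.

Each component $K$ of $M\triangle M'$ is a path or an even cycle with fewer
than $2\ell$ edges. So with probability at least $q$ all its edges are
bichromatic. In that case $K$ lies in $G'$, because every edge of $M$ at a node
of $K$ belongs to $K$. The numbers $w(K\cap M')-w(K\cap M)$ sum to
$w(M')-w(M)$. Switching $M$ on those components in $G'$ for which this number
is positive gives the frozen edges together with a matching of $G'$. Hence the
iteration increases $w(M)$, in expectation, by at least
\[
  q\bigl(w(M')-w(M)\bigr)-\frac q\ell\,w(M^*)\ge qd,
  \qquad\text{where } d=(1-3/\ell)w(M^*)-w(M).
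\]
After $i$ iterations the expectation of $d$ is thus at most $(1-q)^iw(M^*)$. At
the end this is at most $w(M^*)/\ell$, so the expected weight is at least
$(1-4/\ell)w(M^*)$.
\end{proof}

\section{A lower bound on the number of bits}

We show that a deterministic protocol that sends few bits treats some long even
cycle as if it were a triangle. Nodes may now also know $n$, their own
identifier, and those of their neighbours.

Let $n\ge300$ be divisible by $6$ and put $s=n^2$. Split $\{1,\ldots,3s\}$ into
\emph{classes} $X_0,X_1,X_2$ of size $s$. We use cycles in which node $j$ has
an identifier $x_j\in X_{j\bmod3}$, and the edge to its right neighbour $j+1$
has weight $n^3+x_j$. The initial state of node $j$ is determined by
$x_{j-1},x_j,x_{j+1}$.

Fix a deterministic protocol that computes a matching on all such cycles, and
an integer $b\ge1$. For a triple in $X_0\times X_1\times X_2$, form a triangle
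by the same rules and run the protocol on it, telling the nodes that the size
is $n$. The protocol need not be correct there, and where its behaviour is
unspecified we let it do nothing. Wake up nodes $0,1,2$ in turn, and then always
deliver the oldest message in transit. Stop when all nodes are awake and no
message is in transit, or as soon as more than $b$ bits have been sent. The
latter is an \emph{overflow}.

The \emph{trace} of the triple lists, step by step, the messages sent and their
directions (left or right). An overflowing step is recorded only by a mark. If
there is no overflow, the trace ends with the three outputs, each being left,
right, $\bot$ or missing. The trace determines which node acts in each step and
what it receives. Apart from its ending, it consists of at most $b$ bits, $b$
directions and $b+3$ separators between steps. So there are at most
$65\cdot6^{3b+3}$ traces. Let $F$ be the set of triples with the most frequent
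trace. Its density is
\begin{equation}\label{eq-density}
  \delta=|F|/s^3\ge\bigl(65\cdot6^{3b+3}\bigr)^{-1}.
\end{equation}
An \emph{$F$-cycle} is a cycle as above, with $n$ distinct identifiers, in
which any three consecutive identifiers, ordered by class, form a triple of
$F$.

\begin{proposition}\label{prop-lift}
On an $F$-cycle, some run sends more than $bn/3$ bits or returns at most $n/3$
edges.
\end{proposition}
\begin{proof}
Follow the common trace, replacing each step of node $i$ of the triangle by a
step of all $n/3$ nodes of class $i$. Node $j$ has the same initial state as
the node with identifier $x_j$ in the triangle on $x_{j-1},x_j,x_{j+1}$. By
induction on the steps it receives the same messages as that node, and so it
sends the same messages.

If the trace overflows, let $b'\le b$ be the number of bits recorded in it.
Before the last step $b'n/3$ bits are sent on the cycle, and in the last step
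$n/3$ nodes each send more than $b-b'$ bits. If it does not overflow, the run
on the cycle is complete, and nodes of the same class have the same output. The
matching is then invariant under rotation by three positions. Any two of the
three rotation classes of edges share nodes, so it contains at most one of
these classes.
\end{proof}

\begin{proposition}\label{prop-cycle}
If $\delta^{216}\ge20/n$, then an $F$-cycle exists.
\end{proposition}
\begin{proof}
A \emph{bundle} of class $i$ is a tuple in $X_i^6$. Three bundles, one of each
class, form a \emph{box} if all $216$ ways of picking one entry from each give
a triple of $F$. Applying Jensen's inequality to $z\mapsto z^6$ once for each
class shows that there are at least $\sigma s^{18}$ boxes, where
$\sigma=\delta^{216}$.

As long as some pair of bundles lies in at least one but fewer than
$\sigma s^6/3$ remaining boxes, delete those boxes. Each of the $3s^{12}$ pairs
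is treated at most once, so some boxes remain. In a remaining box, any one
bundle can be replaced in at least $\sigma s^6/3$ ways to give a remaining box.

Start with any remaining box and make $n/6+2$ replacements, going through the
classes cyclically. Each time choose a bundle of six distinct identifiers that
occur in no earlier bundle. At most $n+30$ identifiers are ever involved, so
this excludes at most
\[
  \bigl(15+6(n+30)\bigr)s^5<20ns^5/3\le\sigma s^6/3
\]
bundles, and a choice is always possible. Let $Q_1,\ldots,Q_{n/6}$ be the boxes
obtained by the third and later replacements. Their bundles are pairwise equal
or disjoint and have no repeated entries. Each bundle lies in at most three of
these boxes.

Consider the cyclic sequence $Q_1,\ldots,Q_{n/6},Q_{n/6},\ldots,Q_1$.
Neighbouring terms differ in at most one bundle, and each bundle occurs at most
six times. For each term, write down an unused identifier from each of its
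bundles, in the order of the classes. This gives $n$ distinct identifiers. Any
three consecutive ones have different classes and come from one term or from
two neighbouring terms. If these terms differ, say in class $i$, then all three
identifiers lie in the box that supplied the one of class $i$. In every case
they form a triple of $F$.
\end{proof}

\begin{theorem}\label{thm-bits}
There is a constant $c>0$ such that the following holds for all large $n$
divisible by $6$. Suppose a deterministic asynchronous protocol computes a
matching on all $n$-node cycles with unique identifiers at most $3n^2$ and
distinct integer weights at most $2n^3$. Then some run on one of them sends at
least $cn\log n$ bits, or returns weight at most $(2/3+2/n)\,w(M^*)$.
\end{theorem}
\begin{proof}
By~\eqref{eq-density} we can choose $b=\Omega(\log n)$ so that
$\delta^{216}\ge20/n$. Apply propositions~\ref{prop-cycle}
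and~\ref{prop-lift}. A matching with at most $n/3$ edges has weight at most
$(n/3)(n^3+3n^2)$, while $w(M^*)\ge(n/2)n^3$.
\end{proof}

\section{One or two messages per edge}

We now count messages and ignore their length. In the lower bound, nodes may
again know $n$ and their neighbours' identifiers.

\subsection{One message}

\begin{theorem}\label{thm-one}
Suppose a deterministic asynchronous protocol computes a matching on every
connected graph with distinct weights and unique identifiers in $\mathbb N$,
and sends at most one message in each direction of each edge. For every
$\eps>0$, some run on a tree returns weight at most $(1/2+\eps)\,w(M^*)$.
\end{theorem}
\begin{proof}
Fix a large integer $r$ and let $n=4r+1$. Assign distinct weights in
$[1,1+1/r]$ to the unordered pairs of identifiers, and give every edge the
weight of its pair. The initial state of a node is then determined by its own
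identifier and those of its neighbours.

A \emph{segment} is a path $(a,x,v,x',a')$ whose three inner nodes have degree
two. Its \emph{opening} consists of waking up $x,v,x'$ and then delivering to
$v$ the message from $x$, if any, and the message from $x'$, if any. The
\emph{outcome} records whether $x$ sent a message to $v$, and whether $v$ has
output $x$, $x'$, $\bot$ or nothing yet. It depends only on the five
identifiers. By Ramsey's theorem there is an infinite set $I$ of identifiers on
which it depends only on their relative order.

We claim that $v$ has produced its output after the opening of some segment
over $I$. Suppose first that a node of degree two never sends on waking up when
its own identifier and its neighbours' are in $I$. Then no message is ever sent
on an $n$-node cycle over $I$. All its nodes must output on waking up, and the
claim holds.

Otherwise there are $a,x,v\in I$ such that $x$, with neighbours $a$ and $v$,
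sends to $v$ on waking up. The same then holds for every triple over $I$ in the
same relative order, as we see by extending both triples with two larger
identifiers. Choose a segment in which $(a,x,v)$ and $(a',x',v)$ both have this
order. In its opening $v$ receives a message over both its edges, so it can
never take another step. The opening extends to a complete run on an $n$-node
cycle, so $v$ must already have produced its output. This proves the claim.

Take five disjoint intervals of $I$, of $r$ elements each, ordered like the
segment of the claim. Picking one identifier from each always gives the same
outcome. At least one of $x$ and $x'$ is not the output of $v$. Say it is $x$,
the other case being symmetric. Pick $r$ such segments that share the end $a$
and are otherwise disjoint. They form a tree on $n$ nodes. Perform all $r$
openings and then complete the run.

The resulting matching has at most one edge at $a$, none of the edges $xv$, and
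at most one of $vx'$ and $x'a'$ in each segment. Its weight is at most
$(r+1)(1+1/r)$. The edges $xv$ and $x'a'$ form a matching of weight at least
$2r$. The quotient tends to $1/2$ as $r$ grows.
\end{proof}

\subsection{Two messages}

A second message allows one sweep of local improvements, in the spirit of Drake
and Hougardy~\cite{DH03}. Let $M$ be the result of the greedy pass on $G$, and
let $m(v)$ be the weight of the edge of $M$ at $v$, or $0$ if there is none.
The ends of an edge $ua\notin M$ have different values of $m$. If $m(u)>m(a)$,
call $u$ its \emph{upper} and $a$ its \emph{lower} end. By greediness
$w(u,a)\le m(u)$. The edge is an \emph{arm} of $u$ if
\[
  w(u,a)>\tfrac34\bigl(m(u)+m(a)\bigr),
\]
which implies $m(a)<m(u)/3$. An arm is \emph{available} while its lower end has
not been taken by protocol~\ref{prot-two}.

\begin{protocol}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{for} each $uv\in M$, by decreasing weight\\
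\> \textbf{if} $u$ or $v$ is taken, discard $uv$\\
\> \textbf{else if} $u$ and $v$ have available arms $ua$ and $vb$ with
$a\ne b$\\
\>\> swap: output $ua$ and $vb$, and mark $a$ and $b$ as taken\\
\> \textbf{else} keep: output $uv$
\end{tabbing}
\caption{Improving the greedy matching, in sequential form.}
\label{prot-two}
\end{protocol}

\begin{proposition}\label{prop-two}
Protocol~\ref{prot-two} outputs a matching of weight at least
$\frac47w(M^*)$.
\end{proposition}
\begin{proof}
A node is taken at most once, and only before its own edge of $M$, if it has
one, is considered. So the output is a matching. Define
\[
 z_v=\begin{cases}
  \frac34m(v)&\text{if $v$ is an end of a kept edge,}\\
  \frac14(\mu+m(v))&\text{if $v$ is taken in the swap of an edge of weight
  $\mu$,}\\
  m(v)&\text{otherwise.}
 \end{cases}
\]
In the second case $z_v\ge m(v)$, because $m(v)<\mu/3$. When an edge $uv$ of
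weight $\mu$ is kept, no two of the available arms of $u$ and $v$ are disjoint.
They form a bipartite graph, so if there are any they have a common end. Add a
\emph{bonus} of $\mu/4$ to the value $z$ of one such end.

We check that $z_u+z_a\ge w(u,a)$ for every edge $ua$. For edges that are not
arms this follows from $z\ge\frac34m$. Let $ua$ be an arm of $u$. If the edge
of $M$ at $u$ is not kept, then $z_u\ge m(u)\ge w(u,a)$. If it is kept and the
arm was available at that time, the bonus supplies the missing $m(u)/4$. If the
arm was not available, then $a$ was taken in the swap of a heavier edge, and
$z_a\ge m(u)/4$. Hence $w(M^*)\le\sum_vz_v$.

A kept edge of weight $\mu$ accounts for $\frac74\mu$ of this sum, including
its bonus. Consider the swap of an edge $uv$ of weight $\mu$ for $ua$ and $vb$,
and put $\nu=m(a)+m(b)$. Charge to it the values, without bonuses, of
$u,v,a,b$ and of those mates of $a$ and $b$ in $M$ that are never taken. The
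charge is at most
\[
  2\mu+\tfrac14(2\mu+\nu)+\nu=\tfrac54(2\mu+\nu)
  <\tfrac53\bigl(w(u,a)+w(v,b)\bigr).
\]
This accounts for all of $\sum_vz_v$, which is therefore at most $\frac74$
times the weight of the output.
\end{proof}

\begin{theorem}\label{thm-two}
On graphs with distinct weights and unique identifiers, ratio $4/7$ is achieved
deterministically with two messages in each direction of each edge. Besides
$O(1)$ bits, a message holds at most one weight or three identifiers.
\end{theorem}
\begin{proof}
The first messages perform the greedy pass, with a node $v$ that is already
matched also reporting $m(v)$. On an edge $ua\notin M$ the upper end $u$ is
already matched. The lower end either reports $m(a)$ or is still unmatched, in
which case $m(a)<w(u,a)$. So after the pass both know which end is upper, and
$a$ knows whether the edge is an arm.

The second messages simulate protocol~\ref{prot-two}.
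\begin{itemize}
\item The lower end $a$ of an edge $ua$ sends $u$ a \emph{report}, with its
identifier, saying whether $ua$ is an available arm. It does so once it has
verdicts from all its upper neighbours $u'$ with $m(u')>m(u)$.
\item A matched node waits for verdicts from all its upper neighbours and
reports from all its lower neighbours. It then sends its mate its identifier,
whether it is taken, and the lower ends of two of its available arms (or of all
of them, if there are fewer).
\item These lists contain a pair $a\ne b$ whenever the full lists do. Both
mates thus reach the same decision, using identifiers to choose among pairs.
Each sends every lower neighbour a \emph{verdict}, saying whether it takes that
neighbour.
\end{itemize}
The decision on an edge of $M$ waits only for decisions on heavier edges of
$M$. By induction all decisions are made, and they agree with an execution of
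protocol~\ref{prot-two}. Each node outputs once it has received both messages
from every neighbour. Proposition~\ref{prop-two} gives the ratio.
\end{proof}

\section{Conclusions}

For deterministic asynchronous protocols on graphs with distinct weights and
arbitrary identifiers, the best ratio with one message per edge direction is
$1/2$. The supremum of the ratios achievable with a constant number of bits per
edge is $2/3$. Going beyond it takes $\Omega(\log n)$ bits per edge, or
randomness.

We have not determined whether ratio $2/3$ itself can be attained with a
constant number of bits per edge. The best ratio for two messages is also open,
as is the question whether private coins can beat $1/2$ with a single message.

\begin{thebibliography}{FKPS08}

\bibitem[AKO18]{AKO18}
{\sc Ahmadi, M., Kuhn, F., and Oshman, R.}
Distributed approximate maximum matching in the CONGEST model.
In {\em DISC} (2018).

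\bibitem[Ang80]{Ang80}
{\sc Angluin, D.}
Local and global properties in networks of processors.
In {\em STOC} (1980), pp.~82--93.

\bibitem[arX26a]{A26a}
Faster deterministic distributed matching: Breaking the log-squared barrier.
Preprint, arXiv:2612.31570 (2026).

\bibitem[arX26b]{A26b}
Logarithmic-time deterministic distributed maximum matching approximation.
Preprint, arXiv:2612.31829 (2026).

\bibitem[ALT21]{ALT21}
{\sc Assadi, S., Liu, S.~C., and Tarjan, R.~E.}
An auction algorithm for bipartite matching in streaming and massively parallel
computation models. In {\em SOSA} (2021).

\bibitem[\AA PR+10]{APR10}
{\sc \AA strand, M., Polishchuk, V., Rybicki, J., Suomela, J., and Uitto, J.}
Local algorithms in (weakly) coloured graphs. arXiv:1002.0125 (2010).

\bibitem[DGS86]{DGS86}
{\sc Demange, G., Gale, D., and Sotomayor, M.}
Multi-item auctions. {\em J. Political Economy {\bf 94}} (1986).

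\bibitem[DMR08]{DMR08}
{\sc Dinitz, Y., Moran, S., and Rajsbaum, S.}
Bit complexity of breaking and achieving symmetry in chains and rings.
{\em J. ACM {\bf 55}} (2008).

\bibitem[DH03]{DH03}
{\sc Drake, D., and Hougardy, S.}
Improved linear time approximation algorithms for weighted matchings.
In {\em APPROX} (2003), pp.~14--23.

\bibitem[DPP+24]{DPP24}
{\sc Dufoulon, F., Pai, S., Pandurangan, G., Pemmaraju, S., and Robinson, P.}
The message complexity of distributed graph optimization.
In {\em ITCS} (2024). arXiv:2311.14811.

\bibitem[Erd64]{Erd64}
{\sc Erd\H{o}s, P.}
On extremal problems of graphs and generalized graphs.
{\em Israel J. Math. {\bf 2}} (1964).

\bibitem[FFK21]{FFK21}
{\sc Faour, S., Fuchs, M., and Kuhn, F.}
Distributed CONGEST approximation of weighted vertex covers and matchings.
arXiv:2111.10577 (2021).

\bibitem[FKPS08]{FKPS08}
{\sc Flor\'een, P., Kaski, P., Polishchuk, V., and Suomela, J.}
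Almost stable matchings in constant time. arXiv:0812.4893 (2008).

\bibitem[FL87]{FL87}
{\sc Frederickson, G., and Lynch, N.}
Electing a leader in a synchronous ring. {\em J. ACM {\bf 34}} (1987).

\bibitem[Hoe04]{Hoe04}
{\sc Hoepman, J.-H.}
Simple distributed weighted matchings. arXiv:cs/0410047 (2004).

\bibitem[HS23]{HS23}
{\sc Huang, S.-E., and Su, H.-H.}
$(1-\eps)$-approximate maximum weighted matching in distributed, parallel, and
semi-streaming settings. arXiv:2212.14425. Preliminary version in {\em PODC}
(2023).

\bibitem[LKK23]{LKK23}
{\sc Liu, Q.~C., Ke, Y., and Khuller, S.}
Scalable auction algorithms for bipartite maximum matching problems.
In {\em APPROX} (2023).

\bibitem[LPP15]{LPP15}
{\sc Lotker, Z., Patt-Shamir, B., and Pettie, S.}
Improved distributed approximate matching. {\em J. ACM {\bf 62}} (2015).

\bibitem[MW93]{MW93}
{\sc Moran, S., and Warmuth, M.}
Gap theorems for distributed computation.
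{\em SIAM J. Comput. {\bf 22}} (1993).

\bibitem[PS04]{PS04}
{\sc Pettie, S., and Sanders, P.}
A simpler linear time $2/3-\eps$ approximation for maximum weight matching.
{\em Inf. Proc. Letters {\bf 91}} (2004).

\bibitem[Pre99]{Pre99}
{\sc Preis, R.}
Linear time $1/2$-approximation algorithm for maximum weighted matching in
general graphs. In {\em STACS} (1999), pp.~259--269.

\bibitem[ZH23]{ZH23}
{\sc Zheng, D.~W., and Henzinger, M.}
Multiplicative auction algorithm for approximate maximum weight bipartite
matching. In {\em IPCO} (2023).

\end{thebibliography}

\end{document}
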